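\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xsol}{x^\mathrm{sol}}
\newcommand{\xopt}{x^\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}

\title{Parallelized Greedy Submodular Maximization Is Optimal up to Polylogarithmic Factors among Deterministic Protocols with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many multiagent problems ask $n$ agents to choose one action each, from private sets, so as to maximize a monotone submodular function. When only $q\le n$ iterations are available, the parallelized greedy algorithm guarantees a fraction $\Theta(q/n)$ of the optimum. In this paper, we show that no deterministic protocol with short messages does much better in the worst case. We make the objective public, place no limit on computation, and let every agent broadcast in every iteration an arbitrary message as long as the names of $b$ actions. For an explicit matroid rank function, every such deterministic protocol has competitive ratio $O(qb\log^5 n/n)$. We also show that any fixed positive ratio requires $qb=\Omega(n/\log^5 n)$ for set cover with $O(\log n)$ targets per action. Both objectives have quasi-polynomially many possible actions. For every objective of that size, every $b\le n$ and fixed $\varepsilon>0$, we give a deterministic protocol with ratio $1/2-\varepsilon$ in $(n/b)\,\mathrm{polylog}\,n$ iterations, so the tradeoff is tight up to polylogarithmic factors. Randomized protocols need only polylogarithmically many iterations on the same objectives.
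\end{abstract}

\section{Introduction}

Teams of sensors, robots or satellites are often asked to choose one action each so that the combined result is as valuable as possible \cite{krause,singh,qu}. An action is usually worth less once other actions have been taken, that is, the objective is \emph{submodular}. The best guarantee available in polynomial time is $1-1/e$, unless $\mathrm{P}=\mathrm{NP}$ \cite{calinescu,feige}. A far simpler method lets the agents decide one at a time, each maximizing its marginal contribution to the earlier decisions. This greedy algorithm needs no central authority and guarantees $1/2$ of the optimum \cite{fisher}, but it takes $n$ iterations for $n$ agents.

A line of research has measured the cost of removing some of this sequential dependence \cite{gharesifard,grimsman}, and the benefit of letting sequential agents pass additional actions \cite{passing}. Sun, Grimsman and Marden \cite{sun} imposed a deadline of $q$ iterations. They showed that the best schedule for the greedy algorithm has competitive ratio $1/r$ or $1/(r+1)$, where $r=\lceil n/q\rceil$, and that no information graph of depth $q$ does better. A constant guarantee therefore takes $\Omega(n)$ iterations. Their bound concerns one decision rule and one kind of message, and they suggested examining other rules.

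Bounds that hold for every rule come from communication complexity. Dobzinski, Nisan and Oren \cite{dno} studied broadcast protocols for bipartite matching, the special case in which each action covers one target. They gave a randomized protocol with $O(\log n)$ iterations, proved a deterministic lower bound for one iteration, and asked about deterministic protocols with more iterations. Later lower bounds, which also hold for randomized protocols, reach a nearly logarithmic number of iterations \cite{anrw,bo}; see \cite{ak} for coverage under a cardinality constraint. Nisan \cite{nisan} proved a polynomial lower bound for deterministic algorithms that only make demand queries, and noted that his technique does not seem to extend to arbitrary messages. Mehra, Mukhopadhyay and Shah \cite{mms} recently gave further deterministic tradeoffs in that query model. To our knowledge, no published lower bound for arbitrary short messages in our setting exceeds a logarithmic number of iterations.

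In this paper, we consider all deterministic protocols. Agents may revise their plans, send arbitrary encodings of their private information, and compute without limit. This raises three questions:
\begin{itemize}
\item Is the ratio $q/n$ a weakness of the greedy rule, or a limit of deterministic coordination?
\item How much time can be saved by sending longer messages?
\item Does the answer change for familiar objectives, such as set cover?
\end{itemize}

We answer them as follows, where each message is as long as the names of $b$ actions:
\begin{enumerate}
\item Theorem \ref{thm:main} shows that every deterministic protocol has ratio $O(qb\log^5 n/n)$ on an explicit matroid rank function. For polylogarithmic $b$, the parallelized greedy algorithm is thus optimal up to a polylogarithmic factor at every deadline $q\le n$.
\item Theorem \ref{thm:protocol} gives a deterministic protocol that matches this bound up to polylogarithmic factors for every $b$, provided that there are quasi-polynomially many possible actions and $q$ exceeds a polylogarithmic threshold.
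\item Theorem \ref{thm:cover} shows that a fixed positive ratio requires $qb=\Omega(n/\log^5 n)$ even for unweighted set cover with $O(\log n)$ targets per action.
\end{enumerate}

The remaining sections are arranged as follows:
\begin{enumerate}
\item Section \ref{sec:model} defines the problem and the protocols;
\item Section \ref{sec:optimal} presents Theorems \ref{thm:main} and \ref{thm:protocol};
\item Section \ref{sec:adversary} develops the adversary behind both impossibility results;
\item Section \ref{sec:cover} presents Theorem \ref{thm:cover};
\item Section \ref{sec:consequences} draws consequences for total curvature and randomization.
\end{enumerate}

\section{Model}
\label{sec:model}

\subsection{Distributed Submodular Optimization}

Let $S$ be a finite base set of possible actions, with $|S|\ge2$. For $f:2^S\to\mathbb{R}_{\ge0}$, write $f(e\mid A)=f(A\cup\{e\})-f(A)$. Let $\mathcal{F}$ be the class of functions that are
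\begin{itemize}
\item \textbf{Normalized:} $f(\emptyset)=0$;
\item \textbf{Monotonic:} $f(e\mid A)\ge0$ for all $e$ and $A$;
\item \textbf{Submodular:} $f(e\mid A)\ge f(e\mid A')$ whenever $A\subseteq A'$.
\end{itemize}
There are $n\ge2$ agents, and agent $i\in[n]=\{1,\dots,n\}$ has a nonempty decision set $X_i\subseteq S$. An \emph{instance} is $X=X_1\times\dots\times X_n$. A profile $x\in X$ has value $f(x)=f(\{x_1,\dots,x_n\})$. We write $\xopt$ for a best profile and $\OPT(X)$ for its value. Decision sets may overlap. Tagging each action with its owner gives the formulation with disjoint sets used in \cite{sun}.

We use two kinds of objective. In \emph{set cover}, each action covers a set of targets, and $f(A)$ is the number of targets covered by $A$. In a \emph{linear matroid}, each action is associated with a vector, and $f(A)$ is the dimension of the span of the vectors of $A$.

All logarithms are to base 2, and $L=\lceil\log|S|\rceil$ is the length of the name of an action.

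\subsection{Protocols and Parallelization}

The number $n$, the base set $S$ and the objective $f$ are public. The set $X_i$ is known only to agent $i$.

\begin{definition}
A deterministic \emph{$(q,b)$-protocol}, for integers $q,b\ge1$, runs for $q$ iterations. In each iteration, every agent $i$ broadcasts $bL$ bits, which are an arbitrary function of $X_i$ and the broadcasts of earlier iterations. Afterwards, agent $i$ selects $\xsol_i\in X_i$ as a function of $X_i$ and all the broadcasts.
\end{definition}

The protocol may be designed for the particular objective, and may treat the agents differently. Its \emph{competitive ratio} is $\inf_X f(\xsol)/\OPT(X)$, where $0/0=1$. We denote by $\eta_n(f,q,b)$ the best competitive ratio of a deterministic $(q,b)$-protocol.

The parallelized greedy algorithm splits the agents into $q$ batches. In iteration $t$, each agent of batch $t$ broadcasts, and commits to, an action with the largest marginal contribution to the earlier batches. With fixed tie-breaking this is a $(q,1)$-protocol. Hence \cite[Theorem 1]{sun} gives, for every $f\in\mathcal{F}$ and $q\le n$,
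\begin{equation}
\label{eq:greedy}
\eta_n(f,q,1)\ge\frac{1}{\lceil n/q\rceil+1}.
\end{equation}

\section{Optimal Deterministic Parallelization}
\label{sec:optimal}

In this section, we show that \eqref{eq:greedy} is nearly the best possible, and we quantify the benefit of longer messages. We call two instances \emph{indistinguishable} for a protocol if they produce the same broadcasts and the same selected actions.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for all sufficiently large $n$, an explicit linear matroid rank function $f_n$ on a base set of size $2^{O(\log^2 n)}$ has the following property. Every deterministic $(q,b)$-protocol has two indistinguishable instances $X,X'$ with
\begin{equation}
\OPT(X)=n,\qquad \OPT(X')\le Cqb\log^5 n.
\end{equation}
In particular,
\begin{equation}
\label{eq:main}
\eta_n(f_n,q,b)\le\frac{Cqb\log^5 n}{n}.
\end{equation}
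For each fixed integer $m\ge2$, the same holds on a base set of size $n^{O(m)}$, with $C\log^5 n$ replaced by $C_m n^{1/m}\log^3 n$ for a constant $C_m$.
\end{theorem}

Inequality \eqref{eq:main} follows because the profile selected on $X$ is also feasible in $X'$. The theorem says more than \eqref{eq:main}: the broadcasts do not even reveal the approximate value of the optimum. Its last part shows that with messages of $O(\log n)$ bits and polynomially many possible actions, a constant ratio can require $n^{1-\varepsilon}$ iterations, for any fixed $\varepsilon>0$.

The objective is defined as follows. Let $p$ be a prime with $20n^3<p\le40n^3$, let $m=d=\lceil\log n\rceil$, and let $S=\Fp^m$. Let $\varphi(e)$ list the values at $e$ of all monomials of degree at most $d$ in $m$ variables. Then
\begin{equation}
\label{eq:rank}
f_n(A)=\dim\operatorname{span}\{\varphi(e):e\in A\}.
\end{equation}
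For the last part of the theorem we keep $m$ fixed and take $d=m\lceil n^{1/m}\rceil$. In both cases there are $\binom{m+d}{m}\ge n$ monomials.

The next result shows that the dependence on $b$ is also essentially right.

\begin{theorem}
\label{thm:protocol}
For every $f\in\mathcal{F}$, $b\ge1$ and $\varepsilon\in(0,1/2)$, there is a deterministic $(q,b)$-protocol with competitive ratio at least $1/2-\varepsilon$ and
\begin{equation}
\label{eq:iterations}
q=O\!\left(\frac{nL}{b}+\frac{L}{\varepsilon}\log\frac{n}{\varepsilon}\right).
\end{equation}
Moreover, there is an absolute constant $C'$ such that, whenever $q\ge C'L\log n$,
\begin{equation}
\label{eq:threads}
\eta_n(f,q,b)=\Omega\!\left(\min\left\{1,\frac{qb}{nL}\right\}\right).
\end{equation}
\end{theorem}

Consider base sets of size $2^{O(\log^2 n)}$ and deadlines above a large multiple of $\log^3 n$. The two theorems then show that the best deterministic ratio, in the worst case over objectives, is $\min\{1,qb/n\}$ up to polylogarithmic factors. For $b=1$, the same conclusion holds at every deadline, by \eqref{eq:greedy}.

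The protocol combines decreasing thresholds \cite{bv} with the sample-and-prune method \cite{kmvv}, and replaces random samples by nets \cite{hw}. Simulating a block of greedy decisions from short lists also appears, for matching, in \cite{mms}. We do not claim that the nets can be computed in polynomial time. The proofs of Theorems \ref{thm:main} and \ref{thm:protocol} are in Appendices \ref{app:main} and \ref{app:protocol}.

\section{Messages as Partial Information}
\label{sec:adversary}

A broadcast need not name an action. It may give a few bits about each of many actions, or relations among them, and a later broadcast may then determine many actions at once. Our adversary keeps track of the decision sets that remain possible for each agent. In each iteration, it arranges that all newly determined actions, over all agents, lie in one common set of small value.

\subsection{Preliminary: Dense States}

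Suppose that $S=\Sigma^w$ for a finite alphabet $\Sigma$, and fix an integer $s\ge1$. A \emph{table} $z\in\Sigma^{[s]\times[w]}$ represents the decision set that consists of its $s$ rows.

\begin{definition}
A \emph{state} $(M,I)$ is a nonempty set $M$ of tables together with a set $I$ of positions at which all tables in $M$ agree. Positions in $I$ are \emph{fixed}, and $I_j$ denotes those in row $j$. Row $j$ is \emph{closed} if $|I_j|=w$, and \emph{open} otherwise. A state $(M',I')$ is a \emph{substate} of $(M,I)$ if $M'\subseteq M$ and $I'\supseteq I$.
\end{definition}

\begin{definition}
For $\delta\ge0$, let $c_\delta(I)=\sum_{j}\min\{|I_j|,\delta\}$. For a cost $c=ac_\delta$ with $a>0$, the \emph{score} of a state is
\begin{equation}
\Phi_c(M,I)=\log|M|+|I|\log|\Sigma|-c(I).
\end{equation}
A state is \emph{$c$-dense} if none of its substates has a larger score. We abbreviate $\Phi_{c_\delta}$ as $\Phi_\delta$.
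\end{definition}

We use two facts. First, if $\delta\le\delta'$, then $c_{\delta'}-c_\delta$ is nondecreasing under inclusion. Hence a $c_\delta$-dense state is also $c_{\delta'}$-dense. Second, if $(M,I)$ is $ac_\delta$-dense and $z$ is uniform in $M$, then
\begin{equation}
\label{eq:dense}
\Pr[z_V=\beta]\le\left(2^a/|\Sigma|\right)^{|V|}
\end{equation}
for every set $V$ of unfixed positions and every $\beta\in\Sigma^V$. Indeed, if some table has $z_V=\beta$, then these tables form a substate with fixed positions $I\cup V$, and the cost increases by at most $a|V|$.

The following is a variant of the density-restoring partitions of \cite{glmwz,gpw}. Our cost is capped in each row, so an action that has been revealed far enough becomes fixed in full.

\begin{lemma}
\label{lem:peel}
Let $(M,I)$ be a state, and let $c=ac_\delta$ with $a,\delta>0$. Let a nonempty set $G\subseteq M$ be partitioned into at most $J$ classes. There are substates $(P,I_P)$, called \emph{cells}, such that the sets $P$ are disjoint, each lies within one class, and together they contain at least half of $G$. Every cell is $c$-dense, has fewer than $\delta$ fixed positions in each open row, and satisfies
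\begin{equation}
\label{eq:peel}
\Phi_c(P,I_P)\ge\Phi_c(M,I)-\log\frac{2J|M|}{|G|}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the remainder $R$ of some class has at least $|G|/(2J)$ tables. Among the substates of $(R,I)$ with the largest score, take one with the most fixed positions. Make it a cell, remove its tables from $R$, and repeat. At most half of $G$ is left at the end.

Each cell is $c$-dense by maximality. Its score is at least $\Phi_c(R,I)$, which gives \eqref{eq:peel}. Suppose that an open row of a cell had at least $\delta$ fixed positions. Fixing one more position in that row to its most common symbol would leave the cost unchanged and would not decrease the score. This contradicts the choice of the cell.
\end{proof}

\subsection{Main Result on Dense States}

Fix an integer $D$ with $1\le D\le w$.

\begin{definition}
A state is \emph{regular} if it is $c_D$-dense and each open row has at most $D$ fixed positions. A \emph{$K$-request} consists of a regular state $(M,I)$, a set $G\subseteq M$ with $|G|\ge|M|/2$, and a set $H(z)$ of at most $K$ open rows for each $z\in G$. A set $T\subseteq S$ \emph{serves} the request if, for some $z\in G$, all rows of $z$ indexed by $H(z)$ belong to $T$.
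\end{definition}

Given $q$ and $b$, let $Q=q+1$, $B=bL$ and $h=\lfloor\log Q\rfloor+1$. Let $v(t)$ be the exponent of the largest power of 2 that divides $t$. Define
\begin{equation}
\label{eq:params}
K_t=\left\lfloor\frac{2^{v(t)}h(B+1)}{D}\right\rfloor\quad(t\in[Q]),\qquad s=1+\sum_{t=1}^Q K_t,\qquad K_{Q+1}=s.
\end{equation}
Each $K_t$ is at least 1, because $B\ge w\ge D$. Each of the $h$ possible values of $v(t)$ contributes at most $Q$ to $\sum_{t\le Q}2^{v(t)}$. Therefore
\begin{equation}
\label{eq:s}
s\le1+\frac{Qh^2(B+1)}{D},\qquad\sum_{t=1}^{Q+1}K_t<2s.
\end{equation}

\begin{lemma}
\label{lem:adversary}
Suppose that for each $K\in[s]$ we are given a family $\mathcal{T}_K$ of subsets of $S$, such that any $n$ $K$-requests are all served by a single member of $\mathcal{T}_K$. Then, for every deterministic $(q,b)$-protocol, there are sets $T_t\in\mathcal{T}_{K_t}$ for $t\in[Q+1]$ and regular states $(M_i,I^i)$ for $i\in[n]$, each with an open row, such that:
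\begin{enumerate}
\item all instances represented by $M_1\times\dots\times M_n$ are indistinguishable;
\item one of these instances has all its decision sets inside $T_1\cup\dots\cup T_{Q+1}$.
\end{enumerate}
\end{lemma}

The difficulty is timing. It is easy to bound the total number of rows that one agent closes. However, different agents might close their rows in different iterations, and then every $T_t$ would have to accommodate that total. We prevent this by varying the threshold $\delta$ like a binary counter, a familiar amortization device \cite{bs}. Large numbers of rows can then close only in a few iterations, which are the same for all agents. Answering all agents at once with a random set is also a step in Nisan's query adversary \cite{nisan}. The proof is in Appendix \ref{app:adversary}.

For Theorem \ref{thm:main}, the common sets are curves. A \emph{$K$-curve} in $\Fp^m$ is a set $\{(u,g(u)):u\in\Fp\}$, where $g$ is a tuple of $m-1$ polynomials of degree less than $2K$. Random curves are well known to be good samplers; see, for example, \cite{tu}.

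\begin{lemma}
\label{lem:curve}
Let $w=D=1$ and $\Sigma=S=\Fp^m$, where $m\ge2$ and $p>20n^3$. If $1\le K\le s\le n$, then any $n$ $K$-requests are all served by a single $K$-curve.
\end{lemma}

A $K$-curve has $p$ points, which is enough to serve every agent, but its value under \eqref{eq:rank} is at most $2dK$. This gap gives the nearly linear bound on the number of iterations.

\section{Set Cover Objectives}
\label{sec:cover}

One might hope that the obstruction is confined to algebraic objectives. Here we show that it also occurs for a plain set cover problem. Let the targets be the pairs in $[w]\times[4n]$, and let $S=[4n]^w$. The action $e\in S$ covers the $w$ targets $(1,e_1),\dots,(w,e_w)$. Denote the resulting objective by $g_{n,w}$.

\begin{theorem}
\label{thm:cover}
There is an absolute constant $C''$ such that the following holds for all sufficiently large $n$ and all integers $w$ with $12\log n\le w\le n$. Every deterministic $(q,b)$-protocol for $g_{n,w}$ has two indistinguishable instances $X,X'$ with
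\begin{equation}
\OPT(X)\ge\frac{nw}{4},\qquad\OPT(X')\le C''\left(n\log n+qbw^2\log^4 n\right).
\end{equation}
In particular,
\begin{equation}
\eta_n(g_{n,w},q,b)\le4C''\left(\frac{\log n}{w}+\frac{qbw\log^4 n}{n}\right).
\end{equation}
\end{theorem}

Fix a desired ratio $\rho\in(0,1]$, and let $w$ be a large multiple of $\rho^{-1}\log n$. Then ratio $\rho$ requires $qb=\Omega(\rho^2n/\log^5 n)$. For this choice $L=O(\rho^{-1}\log^2 n)$. Thus, for fixed $\rho<1/2$ and $b\le n$, Theorem \ref{thm:protocol} shows that the optimal number of iterations is $n/b$ up to polylogarithmic factors.

For set cover, a few bits can reveal one target of an action, so we use sets of actions that lie \emph{mostly} in a small set of targets. For a set $U$ of targets, let $T(U)$ be the set of actions with at most $2D$ targets outside $U$.

\begin{lemma}
\label{lem:box}
Let $n$ be sufficiently large, $\Sigma=[4n]$, $D=\lceil5\log n\rceil$ and $2D\le w\le n$. If $1\le K\le s<n$, then any $n$ $K$-requests are all served by $T(U)$ for a single set $U$ of $O(Kw\log^2 n)$ targets.
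\end{lemma}

The proof uses the spread lemma, introduced by Alweiss, Lovett, Wu and Zhang \cite{alwz}. The following form is a standard consequence of the theorem of Frankston, Kahn, Narayanan and Park \cite{fknp}.

\begin{lemma}[Spread lemma]
\label{lem:spread}
There is an absolute constant $C_0$ with the following property. Let $Z$ be a random subset of a finite set, with $|Z|\le\ell$ always, where $\ell\ge2$. Suppose that $\Pr[Y\subseteq Z]\le\kappa^{|Y|}$ for every set $Y$. Let $U$ contain each element independently with probability $\min\{1,C_0\kappa\log\ell\}$. Then, with probability at least $1/2$, $U$ contains some possible value of $Z$.
\end{lemma}

Lemma \ref{lem:spread} cannot be applied to a request directly, because the agent chooses which rows to reveal, and that choice may be strongly correlated with their contents. We show that the correlation can spoil only about half of the chosen rows, and we treat those recursively. Appendix \ref{app:cover} proves Lemma \ref{lem:box} and Theorem \ref{thm:cover}.

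\section{Total Curvature and Randomization}
\label{sec:consequences}

As in \cite{sun,conforti}, an objective has \emph{total curvature} $\lambda\in(0,1)$ if $f(e\mid A)\ge(1-\lambda)f(\{e\})$ whenever $e\notin A$. For such objectives, \cite[Theorem 3]{sun} guarantees the ratio $1-\lambda+\lambda^2/(r+\lambda)$, where $r=\lceil n/q\rceil$. For fixed $\lambda$ and polylogarithmic $b$, this gain over $1-\lambda$ is also optimal up to a polylogarithmic factor.

\begin{corollary}
For every $\lambda\in(0,1)$ and sufficiently large $n$, some $f\in\mathcal{F}$ with total curvature $\lambda$ satisfies $\eta_n(f,q,b)\le1-\lambda+2C\lambda qb\log^5 n/n$ for all $q$ and $b$.
\end{corollary}

\begin{proof}
On $[n]\times S$, let $f(A)=\lambda f_n(\{e:(i,e)\in A\text{ for some }i\})+(1-\lambda)|A|$. Every singleton has value 1, and every new element contributes at least $1-\lambda$. Give agent $i$ only pairs of the form $(i,e)$, so that the second term equals $(1-\lambda)n$ for every profile. Names are at most twice as long as before. Now apply Theorem \ref{thm:main} with $2b$ in place of $b$.
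\end{proof}

Determinism is essential in our bounds. A direct adaptation of the random proposals of \cite{dno} achieves expected ratio $1/2-2\varepsilon$ with $b=1$ in
\begin{equation}
\label{eq:random}
O\!\left(\varepsilon^{-1}\log(n/\varepsilon)\,\bigl(L+\log(n/\varepsilon)\bigr)\right)
\end{equation}
iterations. We include the short argument in Appendix \ref{app:protocol}. For fixed $\varepsilon$, this is polylogarithmic on $f_n$, and on $g_{n,w}$ with $w=O(\log n)$. A few random bits, however, are not enough.

\begin{corollary}
Let $n$ be sufficiently large. If a $(q,b)$-protocol uses $R$ random bits in total and has expected competitive ratio $\rho$ on $f_n$, then $\rho\le C2^R(q+1)b\log^5 n/n$. In particular, a constant ratio with polylogarithmic $q$ and $b$ requires $R\ge\log n-O(\log\log n)$.
\end{corollary}

\begin{proof}
Run the protocol for all $2^R$ values of the random bits at once. In one more iteration, each agent broadcasts its action for each run, and then all agents adopt the best run. This is a deterministic $(q+1,2^Rb)$-protocol with ratio at least $\rho$.
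\end{proof}

\section{Conclusion}

In this paper, we showed that the guarantee of the parallelized greedy algorithm is, up to polylogarithmic factors, the worst-case limit of every deterministic protocol with short messages. For quasi-polynomial base sets, we also determined up to such factors how message length can be exchanged for time, both for general objectives and, at constant ratios, for set cover.

Several questions remain. For set cover, optimizing $w$ in Theorem \ref{thm:cover} gives the bound $O(\sqrt{qb\log^5 n/n})$, which does not match \eqref{eq:greedy} when the ratio is polynomially small. Our lower bounds do not address actions that cover only a constant number of targets. For base sets of polynomial size, Theorem \ref{thm:main} loses a factor $n^{1/m}$, and we do not know whether this loss is necessary.

\appendix

\section{Proof of Lemma \ref{lem:adversary}}
\label{app:adversary}

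We regard the selection of actions as iteration $Q=q+1$. In each of the $Q$ iterations, an agent then has at most $2^B$ possible messages. Define the thresholds
\begin{equation}
\delta(0)=0,\qquad\delta(t)=\left(1-\frac{v(t)}{h}\right)D\in\left[\frac Dh,\,D\right]\quad(t\in[Q]).
\end{equation}
We construct a decreasing sequence of states for each agent. After iteration $t$, the following will hold:
\begin{itemize}
\item[(a)] all instances in the product of the states produce the same messages in iterations $1,\dots,t$;
\item[(b)] each state is $c_{\delta(t)}$-dense and has at most $\delta(t)$ fixed positions in each open row, so it is regular;
\item[(c)] every closed row belongs to $T_1\cup\dots\cup T_t$.
\end{itemize}
Initially each state consists of all tables, with no fixed position. It is $c_0$-dense, since every substate $(M',I')$ has $|M'|\le|\Sigma|^{sw-|I'|}$.

Consider iteration $t$ and one agent, with current state $(M,I)$. By (a), its message is a function of its own table. Apply Lemma \ref{lem:peel} with $G=M$, the partition by message, and the cost $c_{\delta(t)}$. The score $\Phi_{\delta(t)}$ of each cell is at least that of $(M,I)$ minus $B+1$. The next state will be one of these cells.

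We first show that \emph{every} cell closes at most $K_t$ new rows. Let $\sigma_0,\dots,\sigma_{t-1}$ be the agent's states so far, and let $\sigma_t$ be any cell. Write $I^{(u)}$ for the fixed positions of $\sigma_u$. Put
\[
t'=t-2^{v(t)},\qquad\delta=\delta(t),\qquad\delta^-=\delta-D/h\ge0.
\]
Either $t'=0$ or $v(t')>v(t)$, so $\delta(t')\le\delta^-$. For $t'<u\le t$ we have $v(u)\le v(t)$, so $\delta(u)\ge\delta$.

For each such $u$, the score $\Phi_{\delta(u)}$ drops by at most $B+1$ from $\sigma_{u-1}$ to $\sigma_u$. Also $\Phi_\delta=\Phi_{\delta(u)}+(c_{\delta(u)}-c_\delta)$, and the last term does not decrease when positions become fixed. Thus $\Phi_\delta$ drops by at most $B+1$ as well. We obtain
\begin{subequations}
\begin{align}
\Phi_\delta(\sigma_t)&\ge\Phi_\delta(\sigma_{t'})-2^{v(t)}(B+1),\label{eq:b1}\\
\Phi_{\delta^-}(\sigma_t)&\le\Phi_{\delta^-}(\sigma_{t'}),\label{eq:b2}
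\end{align}
\end{subequations}
where \eqref{eq:b1} sums these drops, and \eqref{eq:b2} holds because $\sigma_{t'}$ is $c_{\delta^-}$-dense and $\sigma_t$ is one of its substates. Subtracting \eqref{eq:b1} from \eqref{eq:b2} gives
\begin{equation}
\label{eq:burst}
(c_\delta-c_{\delta^-})(I^{(t)})-(c_\delta-c_{\delta^-})(I^{(t')})\le2^{v(t)}(B+1).
\end{equation}
Every row contributes a nonnegative amount to the left side. A row that is open in $\sigma_{t'}$ has at most $\delta^-$ fixed positions there. If it is closed in $\sigma_t$, it has $w\ge\delta$ fixed positions, and so it contributes exactly $D/h$. Hence there are at most $K_t$ such rows, as claimed.

Now form a $K_t$-request from $(M,I)$. Let $G$ be the union of the cells, and let $H(z)$ be the set of rows newly closed by the cell that contains $z$. Choose $T_t\in\mathcal{T}_{K_t}$ that serves the requests of all $n$ agents. Each agent's next state is the cell that contains a table witnessing this. The message and the closed rows are constant on a cell, so (a), (b) and (c) are preserved.

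After iteration $Q$, property (a) gives the first conclusion. At most $\sum_{t\le Q}K_t=s-1$ rows of any agent are closed, so an open row remains. Finally, form an $s$-request from each final state by taking $G=M_i$ and letting $H(z)$ be the set of all open rows. Choose $T_{Q+1}\in\mathcal{T}_s$ that serves these requests. By (c), the witnessing tables give the second conclusion. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first prove Lemma \ref{lem:curve}. Fix one request, choose $z$ uniformly from $G$, and let $Z\subseteq S$ be the set of rows of $z$ indexed by $H(z)$. Then $|Z|\le K$. If $Y\subseteq Z$, the elements of $Y$ occupy distinct open rows, and there are at most $s^{|Y|}$ ways to choose these rows. By \eqref{eq:dense} and $|G|\ge|M|/2$, every nonempty $Y$ satisfies
\begin{equation}
\label{eq:spreadZ}
\Pr[Y\subseteq Z]\le2\left(\frac{2s}{|S|}\right)^{|Y|}\le\left(\frac{4n}{|S|}\right)^{|Y|}.
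\end{equation}
Call a set \emph{admissible} if its points have distinct first coordinates. At most $|S|^2/(2p)$ pairs of points share their first coordinate. By \eqref{eq:spreadZ}, $Z$ is therefore admissible with probability at least $1-8n^2/p$.

Let $\Gamma$ be the $K$-curve given by uniformly random polynomials, and let $\pi=p/|S|$. By interpolation, a set $Y$ of at most $2K$ points lies on $\Gamma$ with probability $\pi^{|Y|}$ if it is admissible, and with probability 0 otherwise. Define the following function of $\Gamma$:
\[
W=\E_Z\left[\mathbf{1}\{Z\subseteq\Gamma\}\,\pi^{-|Z|}\right].
\]
Then $\E W\ge1-8n^2/p$. If $Z'$ is an independent copy of $Z$, then
\begin{subequations}
\begin{align}
\E W^2&\le\E_{Z,Z'}\,\pi^{-|Z\cap Z'|}\label{eq:w1}\\
&\le\E_Z\sum_{Y\subseteq Z}\pi^{-|Y|}\Pr[Y\subseteq Z']\label{eq:w2}\\
&\le(1+4n/p)^K\le e^{4n^2/p},\label{eq:w3}
\end{align}
\end{subequations}
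where \eqref{eq:w1} uses $|Z\cup Z'|\le2K$, \eqref{eq:w2} holds because $Z\cap Z'$ is one of the sets $Y$, and \eqref{eq:w3} follows from \eqref{eq:spreadZ} and $K\le n$. By the Cauchy--Schwarz inequality,
\[
\Pr[W>0]\ge\frac{(\E W)^2}{\E W^2}\ge1-\frac{20n^2}{p}>1-\frac1n.
\]
If $W>0$, then $\Gamma$ serves the request. A union bound over the $n$ requests proves Lemma \ref{lem:curve}.

We now prove the theorem. We need two properties of the objective \eqref{eq:rank}.

First, every $K$-curve has value at most $2dK$. Along the curve, each coordinate of $\varphi$ is a polynomial in $u$ of degree at most $d(2K-1)$. Hence the vectors of the curve lie in the span of $d(2K-1)+1\le2dK$ coefficient vectors.

Second, if $|A|<n$, then $f_n(e\mid A)=1$ for all but a fraction $d/p$ of the points $e\in S$. There are more than $|A|$ monomials, so some nonzero polynomial of degree at most $d$ vanishes on $A$. It also vanishes at every $e$ for which $\varphi(e)$ lies in the span of the vectors of $A$. By the Schwartz--Zippel lemma, these points form at most a fraction $d/p$ of $S$. Note that $2d<p$ for large $n$.

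Take $\Sigma=S$ and $w=D=1$ in \eqref{eq:params}. If $q>n$, the theorem holds with $X=X'=S^n$, whose optimal value is $n$ by the second property. We may thus assume $h=O(\log n)$. Since $L=O(m\log n)$, inequality \eqref{eq:s} gives
\[
s=O(qbm\log^3 n).
\]
It suffices to find indistinguishable instances with $\OPT(X)=n$ and $\OPT(X')\le4ds$. Indeed, $dm=O(\log^2 n)$ for the first choice of parameters, and $dm=O(m^2n^{1/m})$ for the second. If $s>n$, we may again take $X=X'=S^n$.

Otherwise, apply Lemma \ref{lem:adversary} with $\mathcal{T}_K$ the family of $K$-curves, as Lemma \ref{lem:curve} allows. Let $X'$ be the instance in its second conclusion. By monotonicity, subadditivity and \eqref{eq:s},
\[
\OPT(X')\le\sum_{t=1}^{Q+1}f_n(T_t)\le2d\sum_{t=1}^{Q+1}K_t\le4ds.
\]

We construct $X$ one agent at a time. Let $A$ be the set of actions chosen for agents $1,\dots,i-1$, and let $j$ be an open row of agent $i$. For uniform $z\in M_i$, inequality \eqref{eq:dense} shows that this row equals any given point with probability at most $2/|S|$. By the second property, its marginal contribution to $A$ is 1 with probability at least $1-2d/p>0$. Give agent $i$ such a table, and add this row to $A$. The resulting instance has $\OPT(X)=n$, and it is indistinguishable from $X'$. \hfill$\blacksquare$

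\section{Proof of Theorem \ref{thm:protocol}}
\label{app:protocol}

If $b<L$, the sequential greedy algorithm has ratio $1/2$ and uses $n\le nL/b$ iterations. Assume therefore that $b\ge L$, and let $k=\lfloor b/L\rfloor\ge b/(2L)$.

In the first iteration, each agent broadcasts an action of largest individual value. Let $\mu\le\OPT(X)$ be the largest of these values. We may assume $\mu>0$. The protocol then runs one phase for each threshold $\tau=\mu,(1-\varepsilon)\mu,(1-\varepsilon)^2\mu,\dots$, ending with the first one that is at most $\varepsilon\mu/n$. There are $N_\varepsilon=O(\varepsilon^{-1}\log(n/\varepsilon))$ phases.

All agents keep track of the set $A$ of assigned actions, which is initially empty. An action $e$ is \emph{live} if $f(e\mid A)\ge\tau$. Let $V_i$ be the set of live actions of an unassigned agent $i$ at the start of an iteration. If $V_i\neq\emptyset$, the agent broadcasts a list of $b$ members of $V_i$, repetitions allowed, with the following property:
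\begin{quote}
For every $A'\subseteq S$ with $|A'|<k$, if at least half of the actions $e\in V_i$ satisfy $f(e\mid A\cup A')\ge\tau$, then so does some action on the list.
\end{quote}
Such a list exists. A uniformly random list fails for a given $A'$ with probability at most $2^{-b}$, and there are fewer than $|S|^k\le2^b$ sets $A'$. An agent with $V_i=\emptyset$ lists arbitrary actions of its own.

After the broadcasts, everyone scans the unassigned agents in order. An agent is assigned the first action on its list that is still live, if there is one, and this action is added to $A$.

Call an iteration \emph{slow} if fewer than $k$ agents are assigned in it. At the end of a slow iteration, an agent that remains unassigned has no live action on its list, by submodularity. If $V_i$ was nonempty, the list property shows that fewer than half of its members are still live. We end a phase after $L$ slow iterations. Since $|V_i|\le2^L$, no unassigned agent then has a live action. At most $n/k$ iterations in total are not slow, so the protocol uses at most $1+n/k+LN_\varepsilon$ iterations. This proves \eqref{eq:iterations}. Agents that are never assigned select any action.

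Let $A$ now be the final set. If agent $i$ was assigned at threshold $\tau$, its gain was at least $\tau$, while $f(\xopt_i\mid A)\le\tau/(1-\varepsilon)$. The latter holds by the definition of $\mu$ in the first phase, and by the outcome of the preceding phase otherwise. If agent $i$ was never assigned, then $f(\xopt_i\mid A)\le\varepsilon\mu/n$. Therefore
\begin{subequations}
\begin{align}
\OPT(X)&\le f(A)+\sum_{i=1}^n f(\xopt_i\mid A)\label{eq:a1}\\
&\le f(A)+\frac{f(A)}{1-\varepsilon}+\varepsilon\,\OPT(X),\label{eq:a2}
\end{align}
\end{subequations}
where \eqref{eq:a1} uses monotonicity and submodularity, and \eqref{eq:a2} holds because the gains sum to $f(A)$. The ratio is thus at least $(1-\varepsilon)^2/(2-\varepsilon)\ge1/2-\varepsilon$.

To prove \eqref{eq:threads}, take $\varepsilon=1/4$. On $n'\le n$ agents, the protocol uses at most $(C'/2)(n'L/b+L\log n)$ iterations, for a suitable constant $C'$. If $q\ge C'L\log n$, it therefore meets the deadline for $n'=\min\{n,\lfloor qb/(C'L)\rfloor\}\ge1$. Split the agents into $\lceil n/n'\rceil$ groups of size at most $n'$, and let the groups run independently, like the threads of \cite{sun}. By subadditivity, some group has optimal value at least $\OPT(X)/\lceil n/n'\rceil$. By monotonicity, the overall ratio is at least $1/(4\lceil n/n'\rceil)$. \hfill$\blacksquare$

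\medskip
Finally, we justify \eqref{eq:random}. Let each list consist of one uniformly random live action, and let each phase last $L+\lceil\log(nN_\varepsilon/\varepsilon)\rceil$ iterations. When an agent with $V_i\ne\emptyset$ is scanned, one of two things holds. Either fewer than half of $V_i$ is still live, which happens at most $L$ times per phase, or the agent is assigned with conditional probability at least $1/2$. So an unassigned agent ends a given phase with a live action with probability at most $\varepsilon/(nN_\varepsilon)$. With probability at least $1-\varepsilon$ this never happens, and then \eqref{eq:a2} applies. The expected ratio is at least $(1-\varepsilon)(1/2-\varepsilon)\ge1/2-2\varepsilon$.

\section{Proof of Theorem \ref{thm:cover}}
\label{app:cover}

We first prove Lemma \ref{lem:box}. Let $U_1,U_2,\dots$ be independent random sets of targets, where $U_k$ contains each target independently with probability
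\[
\theta_k=\min\left\{1,\;C_12^k\log^2 n/n\right\}
\]
and $C_1$ is a sufficiently large absolute constant. Fix a regular state $(M,I)$. We prove the following statement by induction on $k$.

\begin{quote}
\textbf{Claim.} Let $k\ge0$ with $2^k\le2n$, and let $G\subseteq M$ be nonempty with
\begin{equation}
\label{eq:hyp}
D\ge2\log n+\log(2|M|/|G|)+2k.
\end{equation}
For each $z\in G$, let $H(z)$ be a set of fewer than $2^k$ open rows. Then, with probability at least $1-2k/n^2$, some $z\in G$ has all its rows indexed by $H(z)$ in $T(U_1\cup\dots\cup U_k)$.
\end{quote}

For $k=0$, every $H(z)$ is empty and there is nothing to prove. Let $k\ge1$. Partition $G$ according to $H(z)$. There are at most $J=n^{2^k-1}$ classes, since $s+1\le n$. Apply Lemma \ref{lem:peel} with the cost $2c_{2D}$. For a cell $(P,I_P)$, let $H_P$ be the common value of $H(z)$ on $P$. Let $H'_P$ be the set of rows that are open in $(M,I)$ and closed in the cell.

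We first bound $|H'_P|$. The state $(M,I)$ is $c_{2D}$-dense, so $\Phi_{2D}(P,I_P)\le\Phi_{2D}(M,I)$. Subtracting \eqref{eq:peel}, for the cost $2c_{2D}$, from this inequality gives
\begin{equation}
c_{2D}(I_P)-c_{2D}(I)\le(2^k-1)\log n+\log(2|M|/|G|)<2^{k-1}D,
\end{equation}
where the last step uses \eqref{eq:hyp}. Each row of $H'_P$ had at most $D$ fixed positions and now has $w\ge2D$. It therefore contributes at least $D$ to the left side, and no row contributes a negative amount. Thus $|H'_P|<2^{k-1}$.

Next, for $z\in P$, let
\[
Z(z)=\{(a,z_{j,a}):j\in H_P,\ (j,a)\notin I_P\}.
\]
Call the cell \emph{good} if $Z(z)\subseteq U_k$ for some $z\in P$. Let $z$ be uniform in $P$. For a set $Y$ of targets to lie in $Z(z)$, each of them must appear at an unfixed position in one of fewer than $2^k$ rows, and distinct targets need distinct positions. The cell is $2c_{2D}$-dense and $|\Sigma|=4n$, so \eqref{eq:dense} gives
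\[
\Pr[Y\subseteq Z(z)]\le(2^k/n)^{|Y|}.
\]
Also $|Z(z)|\le2^kw\le2n^2$. For large $C_1$, the set $U_k$ stochastically contains the union of $\lceil2\log n\rceil$ independent copies of the random set in Lemma \ref{lem:spread}, with $\kappa=2^k/n$ and $\ell=2n^2$. Hence each cell is good with probability at least $1-n^{-2}$.

By Markov's inequality, with probability at least $1-2/n^2$ the good cells contain at least half of all tables in cells. Condition on such a set $U_k$, and let $G'$ be the union of the good cells. Then $|G'|\ge|G|/4$, so \eqref{eq:hyp} holds for $G'$ and $k-1$. Apply the induction hypothesis to $G'$, assigning the rows $H'_P$ to the tables of each good cell $P$. With probability at least $1-2(k-1)/n^2$, we obtain a good cell $P$ in which all rows indexed by $H'_P$ lie in $T(U_1\cup\dots\cup U_{k-1})$. These rows are closed, so they are the same for every table in $P$.

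Choose $z\in P$ with $Z(z)\subseteq U_k$, and consider a row of $H_P$. If it is closed in the cell, it belongs to $H'_P$ and has already been handled. If it is open, it has fewer than $2D$ fixed positions, and the targets at all its other positions lie in $U_k$. In both cases it lies in $T(U_1\cup\dots\cup U_k)$. This proves the claim.

Given $n$ $K$-requests, choose $k$ with $K<2^k\le2K$. The right side of \eqref{eq:hyp} is at most $4\log n+4$, which is at most $D$ for large $n$. Let $U=U_1\cup\dots\cup U_k$. By a union bound, $T(U)$ serves all the requests with probability at least $1-2k/n>1/2$. Moreover,
\[
\E|U|\le4nw\sum_{l=1}^k\theta_l=O(Kw\log^2 n),
\]
and $|U|\le2\,\E|U|$ with probability at least $1/2$. Some outcome satisfies both conditions, which proves Lemma \ref{lem:box}.

We now prove the theorem. Take $\Sigma=[4n]$ and $D=\lceil5\log n\rceil$ in \eqref{eq:params}, and note that $2D\le w$. As before, we may assume $q\le n$. Since $L=O(w\log n)$, inequality \eqref{eq:s} gives
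\[
s=O(qbw\log^2 n).
\]
If $s\ge n$, the asserted bound on $\OPT(X')$ is at least $nw$ for a large enough $C''$, and we may take $X=X'=S^n$.

Otherwise, apply Lemma \ref{lem:adversary} with the sets supplied by Lemma \ref{lem:box}, and write $T_t=T(U^{(t)})$. In the instance $X'$ from its second conclusion, every available action has at most $2D$ targets outside $\bigcup_tU^{(t)}$. Therefore
\[
\OPT(X')\le2Dn+\sum_{t=1}^{Q+1}|U^{(t)}|=O\left(n\log n+sw\log^2 n\right)=O\left(n\log n+qbw^2\log^4 n\right).
\]

We again construct $X$ one agent at a time. An open row of agent $i$ has at least $w-D\ge w/2$ unfixed positions. In each column, the actions chosen for earlier agents cover fewer than $n$ targets. By \eqref{eq:dense}, for uniform $z\in M_i$, the target at any unfixed position is already covered with probability at most $2n/(4n)=1/2$. Hence some table in $M_i$ has a row that covers at least $w/4$ new targets. Give agent $i$ this table, and choose this row as its action. The resulting instance has $\OPT(X)\ge nw/4$, and it is indistinguishable from $X'$. \hfill$\blacksquare$

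\end{document}
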